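\documentclass[pre,a4paper,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\Pf}{\mathrm{Pf}\,}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{\bf Spectrum of the Product of Independent Gaussian Elliptic Matrices:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short, self-contained proof of the law of Burda, Janik and Waclaw. For fixed $M\ge 2$, the eigenvalue distribution of a product of $M$ independent, centered $N\times N$ Gaussian elliptic matrices converges, as $N\to\infty$, to the density $\frac{1}{M\pi}\sigma^{-2/M}|z|^{-2+2/M}$ on the disk $|z|\le\sigma$, where $\sigma$ is the product of the scales of the factors. Each factor may be real or complex and may have its own ellipticity $\tau\in[-1,1]$, so GUE, GOE, anti-Hermitian and real antisymmetric factors are included. The convergence is weak, and holds almost surely and on average. Following the second-moment strategy of Han and Song, we work directly with the characteristic polynomial. Its fourth moment is bounded above by applying the inequality of arithmetic and geometric means to a Pfaffian of fixed size. Its second moment is bounded below, in logarithmic average over circles, by looking at a single coefficient. No estimate of small singular values, resolvent equation or free probability is needed.
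\end{abstract}

\maketitle

\section{Introduction}

The spectrum of a large random matrix usually remembers very little about the ensemble from which the matrix was drawn. Two classical examples are the semicircle law for Hermitian matrices \cite{wigner} and the uniform law on a disk for matrices with independent entries \cite{ginibre,girko}. They are connected by the elliptic ensembles \cite{sommers}, in which a parameter $\tau\in[-1,1]$ measures the correlation between an entry and its mirror image. For a single matrix this parameter stays visible, since the eigenvalues fill an ellipse with semi-axes proportional to $1+\tau$ and $1-\tau$.

Burda, Janik and Waclaw \cite{bjw} discovered that multiplication erases $\tau$ as well. The purpose of this paper is to give an elementary proof of their result, in the following form. The ensembles are defined in Sec.~\ref{sec:ens}.

\medskip
\noindent{\bf Theorem.} {\it Fix $M\ge2$ and $\sigma_1,\dots,\sigma_M>0$, and put $\sigma=\sigma_1\cdots\sigma_M$. Let $X_1,\dots,X_M$ be independent, centered $N\times N$ Gaussian elliptic matrices, each real or complex, with scales $\sigma_\mu$ and arbitrary parameters $\tau_\mu\in[-1,1]$. As $N\to\infty$, the eigenvalue distribution of $X=X_1X_2\cdots X_M$ converges weakly, almost surely and on average, to the distribution with density}
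\begin{equation}
\rho(z)=\begin{cases}
\frac{1}{M\pi}\,\sigma^{-\frac2M}|z|^{-2+\frac2M} & \mbox{for } |z|\le\sigma,\\[2pt]
0 & \mbox{for } |z|>\sigma .
\end{cases}
\label{main}
\end{equation}

The derivation in \cite{bjw} sums planar diagrams and does not control the removal of the regulator from the Green's function. Rigorous proofs for factors with independent entries were given in \cite{gt,os}, and the complex Ginibre case was solved for finite $N$ in \cite{ab}. Real elliptic factors with $|\tau|<1$ were treated in \cite{orsv,gnt}, and Ref.~\cite{orsv} also covers two real symmetric factors. More recently, convergence to the Brown measure was proved for all polynomials in GUE matrices \cite{ckmyz}. It was also proved, in probability and under density and moment assumptions, for polynomials in Wigner matrices or in matrices with independent entries and their adjoints \cite{han}. Together with a computation of the Brown measure \cite{hl}, the latter result reaches all the ensembles of the Theorem. Apart from the exact solution \cite{ab}, these proofs go far beyond Gaussian products. They share two substantial steps: finding the limiting singular values of a shifted matrix, and showing that the smallest ones can be neglected.

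We need neither step. The strategy we use is that of Han and Song \cite{hs}, which is the closest earlier work. If the fourth moment of a determinant is comparable to the square of its second moment, and if its logarithm is concentrated, then the second moment gives its typical size. Their circular law for variance profiles, applied to the block matrix of Sec.~\ref{sec:lin}, already covers identically distributed factors with $\tau=0$. Their elliptic law assumes $|\tau|<1$ and a pattern of correlations different from that of the block matrix.

Our contribution consists of two shortcuts, which treat all the ensembles at once and spare us the evaluation of either moment. First, the fourth moment is the average of a power of a Pfaffian whose size does not depend on $N$. The inequality of arithmetic and geometric means bounds it with the sharp exponential rate, and removes every $\tau_\mu$ in the process. Second, it is then enough to bound the logarithm of the second moment from below on average over a circle, and this requires only one coefficient of the characteristic polynomial.

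The remaining tools are well known. The reduction of moments of characteristic polynomials to integrals of fixed dimension is a standard duality \cite{nk,forrester}. For independent entries, orthogonality of the monomials in the coefficients is used in \cite{bcg,hs}. Our proof of concentration combines a martingale with the rotation trick of Maurey and Pisier \cite{pisier}, a holomorphic version of which appears in \cite{ckmyz}.

\section{Generalities}

\subsection{Eigenvalue distribution and the ensembles}
\label{sec:ens}

The eigenvalue distribution of $X$ is the random measure $\nu_N=\frac1N\sum_j\delta_{\lambda_j}$, where $\lambda_1,\dots,\lambda_N$ are the eigenvalues of $X$. Averages are denoted by $\av{\cdots}$.

A complex elliptic matrix of unit scale is $E=\sqrt{(1+\tau)/2}\,H+i\sqrt{(1-\tau)/2}\,H'$, where $H,H'$ are independent GUE matrices with entries of variance $1/N$. A real one is $E=\frac12\sqrt{1+\tau}\,(G+G^T)+\frac12\sqrt{1-\tau}\,(G-G^T)$, where $G$ has independent centered real Gaussian entries of variance $1/N$. The covariances are
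\begin{equation}
\begin{array}{ll}
\mbox{complex:}\quad & \av{E_{ab}\bar E_{cd}}=\frac1N\delta_{ac}\delta_{bd},\qquad
\av{E_{ab}E_{cd}}=\frac{\tau}{N}\delta_{ad}\delta_{bc},\\[6pt]
\mbox{real:} & \av{E_{ab}E_{cd}}=\frac1N\left(\delta_{ac}\delta_{bd}+\tau\,\delta_{ad}\delta_{bc}\right).
\end{array}
\label{cov}
\end{equation}
The pairs $(E_{ab},E_{ba})$ with $a\le b$ are independent. These are the ensembles of \cite{bjw}. The value $\tau=0$ gives the Ginibre ensembles, $\tau=1$ gives GUE and GOE, and $\tau=-1$ gives anti-Hermitian and antisymmetric matrices. A matrix of scale $\sigma_\mu$ is $\sigma_\mu E$. Since the scales only multiply $X$ by $\sigma$, we set $\sigma_1=\dots=\sigma_M=1$ from now on.

\subsection{The logarithmic potential}

Define
\begin{equation}
p(z)=\det(z-X),\qquad u_N(z)=\frac1N\log|p(z)|,\qquad
U(z)=\begin{cases}\frac M2\left(|z|^{2/M}-1\right) & \mbox{for } |z|\le1,\\[2pt] \log|z| & \mbox{for } |z|>1.\end{cases}
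\end{equation}
In the sense of distributions, $\Delta u_N=2\pi\nu_N$ and $\Delta U=2\pi\rho$. The second relation holds because $rU'(r)=\min(1,r^{2/M})$ is the mass that $\rho$ gives to the disk of radius $r$. Our task is therefore to show that $u_N$ tends to $U$.

Let $[F]_r=\frac1{2\pi}\int_0^{2\pi}F(re^{i\varphi})\,d\varphi$ be the average of $F$ over a circle. Since $[\log|z-\lambda|]_r=\log\max(r,|\lambda|)$, a polynomial $P$ of degree $n$ with leading coefficient $c$ satisfies
\begin{equation}
[\log|P|]_r\ge\log|c|+n\log r .
\label{jensen}
\end{equation}

We shall prove three estimates:
\begin{align}
\av{|p(z)|^4}&\le e^{2M}(N+1)^{14M}e^{4NU(z)} &&\mbox{for all } z,
\label{four}\\
\liminf_{N\to\infty}\frac1N\left[\log\av{|p|^2}\right]_r&\ge 2U(r) &&\mbox{for all } r>0,
\label{two}\\
\av{e^{sN(u_N(z)-\av{u_N(z)})}}&\le e^{CNs^2} &&\mbox{for } z\ne0,\ |s|\le\tfrac18,
\label{conc}
\end{align}
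where $C$ depends only on $M$. They are derived, independently of one another, in Secs.~\ref{sec:four}, \ref{sec:two} and \ref{sec:conc}. The Theorem is deduced from them in Sec.~\ref{sec:end}.

\subsection{Linearization}
\label{sec:lin}

As in \cite{gjjn,bjw}, let $Y$ be the $MN\times MN$ block matrix which has $X_\mu$ in position $(\mu,\mu+1)$ and zeros elsewhere. The index $\mu$ is always read modulo $M$. Then
\begin{equation}
p(z)=\det(w-Y)\qquad\mbox{whenever } w^M=z .
\label{lin}
\end{equation}
Indeed, $\Tr Y^n=0$ unless $M$ divides $n$, and $\Tr Y^{Mn}=M\,\Tr X^n$. Hence $\log\det(1-Y/w)$ and $\log\det(1-X/w^M)$ have the same expansion at large $w$, and both sides of (\ref{lin}) are polynomials in $w$.

\section{Fourth moment and Grassmann integrals}
\label{sec:four}

In this section we prove (\ref{four}). We use anticommuting variables, for which $\int$ denotes the coefficient of the product of all the variables in a fixed order. Expanding the exponentials gives the usual identities
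\begin{equation}
\int e^{\sum_{a,b}\chi_aA_{ab}\psi_b}=\pm\det A,\qquad
\int e^{\sum_{m<n}Z_{mn}\theta_m\theta_n}=\pm\Pf Z ,
\label{grass}
\end{equation}
where $Z$ is antisymmetric and $(\Pf Z)^2=\det Z$. The signs depend only on the ordering and will not matter.

By (\ref{lin}), $|p(z)|^4$ is a product of four determinants, which we label by $f=1,\dots,4$. Put $(X_\mu^f,w_f)=(X_\mu,w)$ for $f=1,2$, and take the entrywise complex conjugates for $f=3,4$. In the $f$-th determinant, attach vectors $\chi^f_\mu$ and $\psi^f_\mu$ of $N$ anticommuting variables to the block row and the block column which contain $X^f_\mu$. Then
\begin{equation}
|p(z)|^4=\pm\int e^{W-\sum_\mu S_\mu},\qquad
W=\sum_{f,\mu}w_f\,\chi^f_\mu\cdot\psi^f_{\mu-1},\qquad
S_\mu=\sum_f\chi^f_\mu\cdot X^f_\mu\psi^f_\mu .
\end{equation}
There are $8M$ vectors, which form $M$ groups of eight according to the value of $\mu$. The term $S_\mu$ stays within one group. Because $M\ge2$, every term of $W$ joins two different groups.

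We now average over $X_\mu$, suppressing the index $\mu$. By (\ref{cov}),
\[
\langle X^f_{ab}X^{g}_{cd}\rangle=\frac1N\left(\alpha_{fg}\,\delta_{ac}\delta_{bd}+\beta_{fg}\,\delta_{ad}\delta_{bc}\right),
\]
where $\alpha_{fg},\beta_{fg}\in[-1,1]$ are symmetric in $f,g$. Expressions of even degree commute, so the Gaussian average is $\av{e^{-S}}=e^{\av{S^2}/2}$, with
\begin{equation}
\av{S^2}=-\frac1N\sum_{f,g}\left\{\alpha_{fg}\,(\chi^f\cdot\chi^g)(\psi^f\cdot\psi^g)
+\beta_{fg}\,(\chi^f\cdot\psi^g)(\chi^g\cdot\psi^f)\right\}.
\label{quartic}
\end{equation}
The dot product of anticommuting vectors is antisymmetric, so each group has $\binom82=28$ dot products. In (\ref{quartic}) each of them is multiplied by just one partner, possibly itself. Collecting the $28M$ dot products of all the groups into a vector $B$, we obtain
\[
\sum_\mu\av{S_\mu^2}=\frac1N B^T\Gamma B .
\]
Here $\Gamma$ is real and symmetric, and each of its rows has at most one nonzero entry, of modulus at most one. Thus $\|\Gamma\|\le1$. Taking square roots of the eigenvalues, we can write $\Gamma=K^2$ with $K$ complex symmetric and $\|K\|\le1$. If $\xi$ is a standard Gaussian vector in $\mathbb R^{28M}$, then
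\[
e^{B^T\Gamma B/(2N)}=\big\langle e^{B^TK\xi/\sqrt N}\big\rangle_\xi .
\]

Rename the vectors $\theta_1,\dots,\theta_{8M}$. The total exponent $W+B^TK\xi/\sqrt N$ has the form $\sum_{m<n}Z_{mn}\,\theta_m\cdot\theta_n$ for an antisymmetric $8M\times8M$ matrix $Z=Z(\xi)$. The $N$ components of the vectors have decoupled, and (\ref{grass}) gives
\begin{equation}
\av{|p(z)|^4}=\pm\av{(\Pf Z)^N}_\xi .
\label{dual}
\end{equation}
Above the diagonal, $Z$ has $4M$ entries of modulus $|w|$, which join different groups. Within the groups its entries are, up to sign, the components of $K\xi/\sqrt N$. All other entries vanish. Therefore $\Tr ZZ^\dagger\le8M|w|^2+2|\xi|^2/N$. The inequality of arithmetic and geometric means for the eigenvalues of $ZZ^\dagger$ yields
\begin{equation}
|\Pf Z|=(\det ZZ^\dagger)^{1/4}\le\left(\frac{\Tr ZZ^\dagger}{8M}\right)^{2M}
\le\left(|w|^2+\frac{|\xi|^2}{4MN}\right)^{2M}.
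\label{amgm}
\end{equation}
The right-hand side no longer depends on the choice of the ensembles.

It remains to average over $\xi$. Let $t=\max(1,|w|^2)$. The inequality $x\le te^{x/t-1}$ shows that $|w|^2+y\le e^{2U(z)/M+y}$ for all $y\ge0$. Hence
\[
|w|^2+\frac{|\xi|^2}{4MN}\le\Big(1+\frac1N\Big)\Big(|w|^2+\frac{|\xi|^2}{4M(N+1)}\Big)
\le\exp\Big(\frac1N+\frac{2U(z)}M+\frac{|\xi|^2}{4M(N+1)}\Big).
\]
We raise this to the power $2MN$ and use $\big\langle e^{N|\xi|^2/(2N+2)}\big\rangle_\xi=(N+1)^{14M}$. Together with (\ref{dual}) and (\ref{amgm}), this proves (\ref{four}).

\section{Second moment and rigid diagrams}
\label{sec:two}

\subsection{The lower bound}

We turn to (\ref{two}). A {\it diagram} of size $k$ is a sequence $\pi=(\pi_1,\dots,\pi_M)$ of bijections $\pi_\mu:I_\mu\to I_{\mu+1}$ between $k$-element subsets of $\{1,\dots,N\}$, where $I_{M+1}=I_1$. There are $(N!/(N-k)!)^M$ such diagrams. Write $p(z)=\sum_k(-1)^ke_kz^{N-k}$, so that $e_k$ is the sum of the principal $k\times k$ minors of $X$. By the Cauchy--Binet formula,
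\begin{equation}
e_k=\sum_{\pi\ {\rm of\ size}\ k}x_\pi,\qquad
x_\pi=\prod_{\mu=1}^M\Big({\rm sgn}(\pi_\mu)\prod_{a\in I_\mu}(X_\mu)_{a,\pi_\mu(a)}\Big).
\end{equation}
The sign is the parity of the number of inversions, so ${\rm sgn}(\pi_\mu^{-1})={\rm sgn}(\pi_\mu)$.

We draw $\pi_\mu$ as a set of arrows $a\to\pi_\mu(a)$ of color $\mu$. The arrows of one color form disjoint paths and cycles. For a real factor an arrow is correlated with its reverse, and this can cause cancellations. For example, $e_k$ vanishes for odd $k$ if $X$ is the product of a symmetric and an antisymmetric matrix. We therefore single out diagrams for which no cancellation occurs when $k$ is even. Call $\pi$ {\it rigid} if
\begin{itemize}
\item[(a)] no color contains a cycle of length one or two, and
\item[(b)] whenever reversing some arrows of $\pi$ produces a diagram $\pi'$, we have $\pi'_\mu\in\{\pi_\mu,\pi_\mu^{-1}\}$ for every $\mu$.
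\end{itemize}
In Sec.~\ref{sec:count} we show that, for $3\le k\le N$, the number $R$ of rigid diagrams of size $k$ satisfies
\begin{equation}
R\ge k^{-M}\left(\frac{N!}{(N-k)!}\right)^M .
\label{count}
\end{equation}

Let $k\ge4$ be even and let $\pi$ be rigid of size $k$. By (a), $x_\pi$ is, up to sign, a product of $Mk$ independent centered entries. Thus $\av{x_{\pi'}\bar x_\pi}=0$ unless $\pi'$ contains every arrow of $\pi$ or its reverse, in the same color. This is impossible if $\pi'$ has size less than $k$. If $\pi'$ has size $k$, condition (b) leaves at most $2^M$ possibilities. For each of them (\ref{cov}) gives
\[
\av{x_{\pi'}\bar x_\pi}=N^{-Mk}\prod_{\mu:\,\pi'_\mu\ne\pi_\mu}\kappa_\mu^k\ \in\ [0,N^{-Mk}],
\]
where $\kappa_\mu=\tau_\mu$ for a real factor and $\kappa_\mu=0$ for a complex one. Consequently the sum $Q$ of $x_\pi$ over all rigid diagrams of size $k$ satisfies
\begin{equation}
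\av{e_j\bar Q}=0\quad(j<k),\qquad \av{e_k\bar Q}\ge RN^{-Mk},\qquad \av{|Q|^2}\le2^MRN^{-Mk}.
\end{equation}

The first two relations say that $P(z)=\av{p(z)\bar Q}$ is a polynomial of degree $N-k$ whose leading coefficient has modulus at least $RN^{-Mk}$. Its other coefficients will not be needed. By the Cauchy--Schwarz inequality, $\av{|p(z)|^2}\ge|P(z)|^2/\av{|Q|^2}$. Applying (\ref{jensen}) and then (\ref{count}), we find
\begin{equation}
\left[\log\av{|p|^2}\right]_r\ge\log\frac{R\,r^{2(N-k)}}{2^MN^{Mk}}
\ge M\sum_{j=N-k+1}^N\log\frac jN+2(N-k)\log r-M\log(2N).
\end{equation}
Choose even numbers $k\in[4,N]$ such that $(N-k)/N$ tends to $\omega=\min(1,r^{2/M})$. After division by $N$, the right-hand side tends to
\[
M\int_\omega^1\log x\,dx+2\omega\log r=M(\omega-1-\omega\log\omega)+2\omega\log r=2U(r),
\]
which is (\ref{two}).

\subsection{Counting rigid diagrams}
\label{sec:count}

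To prove (\ref{count}) we link the paths of each color into one chain, in such a way that reversing a path forces the reversal of the next one.

Fix the sets $I_1,\dots,I_M$. Color $\mu$ has $d_\mu=|I_\mu\setminus I_{\mu+1}|$ paths, which start in $I_\mu\setminus I_{\mu+1}$ and end in $I_{\mu+1}\setminus I_\mu$. After a cyclic relabeling we may assume that $d_1$ is the smallest of the $d_\mu$. A {\it closure} is a bijection $\gamma_\mu:I_{\mu+1}\to I_\mu$ which is the identity on $I_\mu\cap I_{\mu+1}$. For any given closure, $\gamma_\mu\circ\pi_\mu$ is a single $k$-cycle for exactly a fraction $1/k$ of the bijections $\pi_\mu$. We call these bijections admissible.

Fix any closure $\gamma_1$ and take an admissible $\pi_1$. Let $\iota$ be the involution of $\{1,\dots,N\}$ which exchanges the start and the end of each path of $\pi_1$ and fixes all other points. For each $\mu\ge2$ fix a closure such that
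\begin{equation}
\gamma_\mu(b)=\iota(b)\quad\mbox{whenever}\quad b\in I_{\mu+1}\setminus I_\mu\ \mbox{ and }\ \iota(b)\in I_\mu\setminus I_{\mu+1},
\label{closure}
\end{equation}
which is possible because $\iota$ is injective, and take an admissible $\pi_\mu$. This produces a fraction $k^{-M}$ of the diagrams with the given sets. We check that all of them are rigid.

A cycle of $\pi_\mu$ is also a cycle of $\gamma_\mu\circ\pi_\mu$. Each color therefore consists either of paths only or of one cycle of length $k$, which gives (a).

Suppose that reversing some arrows produces a diagram $\pi'$, with sets $I'_\mu$. Since $\pi'_\mu$ is a bijection, each path or cycle is kept or reversed as a whole. Let $q_\mu$ be the function equal to $+1$ at the starts and $-1$ at the ends of those paths of $\pi_\mu$ which get reversed, and to zero elsewhere. The domain and the range of $\pi'_\mu$ have indicator functions
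\[
1_{I'_\mu}=1_{I_\mu}-q_\mu,\qquad 1_{I'_{\mu+1}}=1_{I_{\mu+1}}+q_\mu .
\]
Hence $q_{\mu+1}=-q_\mu$. Since $q_1\circ\iota=-q_1$, it follows that $q_\mu\circ\iota=-q_\mu$ for every $\mu$.

Let $\mu\ge2$, and let $b$ be the end of a path of $\pi_\mu$ which gets reversed. Then $q_\mu(\iota(b))=1$, so $\iota(b)$ is the start of such a path, and $\gamma_\mu(b)=\iota(b)$ by (\ref{closure}). Along the single cycle $\gamma_\mu\circ\pi_\mu$, a reversed path is thus always followed by a reversed path. So either all paths of color $\mu$ are reversed or none is.

Finally, $q_1=-q_2$ shows that colors $1$ and $2$ have equally many reversed paths. This number is $0$ or $d_2$, and $d_2\ge d_1$, so in color $1$ too either all paths are reversed or none is. This proves (b), and hence (\ref{count}).

\section{Fluctuations of the potential}
\label{sec:conc}

\subsection{A quadratic polynomial}

Before proving (\ref{conc}), consider a nonzero complex polynomial $F$ of degree at most two in a standard real Gaussian vector $\eta$ of any dimension. Let $\eta'$ be an independent copy of $\eta$, and put $D=\log|F(\eta')|-\log|F(\eta)|$. We claim that
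\begin{equation}
\av{e^{sD}}\le e^{C_0s^2}\qquad\mbox{for } |s|\le\tfrac18,
\label{oneblock}
\end{equation}
with an absolute constant $C_0$. This can be deduced from the Carbery--Wright inequality \cite{cw}, but there is a short direct argument.

Put $\eta_\varphi=\eta\cos\varphi+\eta'\sin\varphi$. For each $\varphi$ the pair $(\eta_\varphi,\eta_{\varphi+\pi/2})$ has the same law as $(\eta,\eta')$. For fixed $\eta,\eta'$, the function $e^{2i\varphi}F(\eta_\varphi)$ is a polynomial of degree at most four in $e^{i\varphi}$, almost surely nonzero. Factoring it, with roots $\zeta_j$, we get
\[
\left|\frac{F(\eta_{\varphi+\pi/2})}{F(\eta_\varphi)}\right|
=\prod_j\frac{|ie^{i\varphi}-\zeta_j|}{|e^{i\varphi}-\zeta_j|}
\le\prod_j\left(1+\frac2{|e^{i\varphi}-\zeta_j|}\right).
\]
We take the power $1/8$, average over $\varphi$ using H\"older's inequality, and then average over $\eta,\eta'$. The result is
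\[
\big\langle e^{D/8}\big\rangle\le A_0,\qquad
A_0=\sup_{\zeta\in\mathbb C}\int_0^{2\pi}\left(1+\frac2{|e^{i\varphi}-\zeta|}\right)^{1/2}\frac{d\varphi}{2\pi}<\infty .
\]
The law of $D$ is symmetric. Comparing power series, we obtain for $|s|\le1/8$
\[
\av{e^{sD}}=\av{\cosh sD}\le1+64s^2\av{\cosh(D/8)}\le1+64A_0s^2 ,
\]
which gives (\ref{oneblock}) with $C_0=64A_0$.

\subsection{The characteristic polynomial}

Fix $z\ne0$. For each $\mu$ and $a$, collect the entries $(X_\mu)_{ab}$ and $(X_\mu)_{ba}$ with $b\le a$ into one family. These $MN$ families are independent, and each is a linear function of its own standard real Gaussian vector. Each family lies in the union of one row and one column of $Y$. By (\ref{lin}), $p(z)$ is therefore a polynomial of degree at most two in each of the vectors. It is nonzero, since it equals $z^N$ at the origin.

Let $L=\log|p(z)|$, and let $L^{(m)}$ be its value after the $m$-th vector is replaced by an independent copy. For almost all values of the other vectors, (\ref{oneblock}) applies to $L-L^{(m)}$. Replacing the vectors one after another shows that the difference between $L$ and an independent copy of $L$ is integrable, so $L$ is integrable too.

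Let $\av{\cdots}_m$ denote the average conditional on the first $m$ vectors. Then $L-\av L$ is the sum of the $MN$ increments
\[
D_m=\av L_m-\av L_{m-1}=\langle L-L^{(m)}\rangle_m .
\]
Jensen's inequality and (\ref{oneblock}) give $\av{e^{sD_m}}_{m-1}\le e^{C_0s^2}$. Using this successively for $m=MN,\dots,1$ proves (\ref{conc}) with $C=MC_0$.

\section{Eigenvalue distribution of the product}
\label{sec:end}

We can now prove the Theorem. For $z\ne0$ and $s>0$ put
\[
v_N(z)=\av{u_N(z)}-U(z),\qquad \Lambda_s(z)=\frac1N\log\av{|p(z)|^s}-sU(z).
\]
By Jensen's inequality and (\ref{four}),
\begin{equation}
4v_N\le\Lambda_4\le\epsilon_N,\qquad\epsilon_N=\frac{2M+14M\log(N+1)}N\to0 .
\label{upper}
\end{equation}
For $0<s\le1/8$, the estimate (\ref{conc}) reads $\Lambda_s\le sv_N+Cs^2$. By H\"older's inequality $\Lambda_s$ is convex in $s$, so
\begin{equation}
(4-s)\Lambda_2\le2\Lambda_s+(2-s)\Lambda_4\le2sv_N+2Cs^2+2\epsilon_N .
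\end{equation}
We average this over a circle of radius $r$. Since $\liminf[\Lambda_2]_r\ge0$ by (\ref{two}), we get $\liminf[v_N]_r\ge-Cs$. Letting $s\to0$ gives $\liminf[v_N]_r\ge0$.

By (\ref{upper}) we have $|v_N|\le\epsilon_N/2-v_N$, so $[\,|v_N|\,]_r\to0$ for every $r>0$. Moreover, $p$ is monic, so (\ref{jensen}) gives $[u_N]_r\ge\log r$ and therefore
\[
[\,|v_N|\,]_r\le\epsilon_N/2+U(r)-\log r .
\]
The two averages may be interchanged here because the positive part of $u_N$ has a locally bounded mean, by (\ref{four}). Dominated convergence with respect to $r\,dr$ now shows that $v_N\to0$ in $L^1$ on every disk.

Let $h$ be a smooth real function with compact support, normalized so that $\int|\Delta h|\,d^2z=1$. Then
\[
2\pi\left(\int h\,d\nu_N-\int h\rho\,d^2z\right)=\int v_N\,\Delta h\,d^2z+T_N,\qquad
T_N=\int\left(u_N-\av{u_N}\right)\Delta h\,d^2z .
\]
We have just seen that the first term on the right tends to zero. For the second, Jensen's inequality for the probability measure $|\Delta h|\,d^2z$ and (\ref{conc}) give $\av{e^{\pm sNT_N}}\le e^{CNs^2}$. For any $\delta>0$, the probability that $|T_N|>\delta$ is thus at most $2e^{-N(s\delta-Cs^2)}$, which is summable in $N$ when $s>0$ is small. By the Borel--Cantelli lemma, $T_N\to0$ almost surely.

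Applying this to a countable dense family of test functions shows that, almost surely, $\nu_N\to\rho\,d^2z$ vaguely. All these measures have mass one, so the convergence is weak. Bounded convergence gives the same limit for the averaged distribution $\av{\nu_N}$. This completes the proof of the Theorem. \hfill$\square$

\medskip
\noindent{\it Remark.} In a real ensemble the diagonal entries have variance $(1+\tau)/N$. One may prefer the value $1/N$ for all entries. The Theorem remains true if the diagonal entries are replaced by centered Gaussian variables of variance $O(1/N)$, independent of each other and of the remaining entries.

Only Sec.~\ref{sec:four} is affected by this change. Since $p$ is affine in each diagonal entry, the conditional Jensen inequality shows that adding the original diagonal to the new one can only increase $\av{|p|^4}$. For the resulting matrices, $(\Pf Z)^N$ in (\ref{dual}) becomes $\prod_{a=1}^N\Pf(Z+Z_a)$, where the $Z_a$ are independent centered Gaussian matrices with entries of variance $O(1/N)$. Terms of odd degree in $Z_a$ have mean zero, so the average of $\big(\Tr(Z+Z_a)(Z+Z_a)^\dagger\big)^{2M}$ over $Z_a$ is at most $\big(\Tr ZZ^\dagger+O(1/N)\big)^{2M}$. The bound (\ref{four}) therefore changes only by a constant factor.

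\section{Conclusions}

We have proved the law (\ref{main}) for a fixed number $M\ge2$ of independent, centered Gaussian elliptic factors. One argument covers real and complex matrices and the whole range $-1\le\tau_\mu\le1$. It also shows why the ellipticities disappear. In the small matrix $Z$ of Sec.~\ref{sec:four}, the spectral parameter and the Gaussian fields occupy different entries as soon as $M\ge2$. There is then no cross term in $\Tr ZZ^\dagger$, and the ensembles enter the upper bound only through $\|\Gamma\|\le1$.

The Gaussian form of the entries was used in Secs.~\ref{sec:four} and \ref{sec:conc}, whereas Sec.~\ref{sec:two} relies on independence and covariances alone. The proof therefore does not cover the non-Gaussian extension conjectured in \cite{bjw}, for which we refer to the results of \cite{gt,os,orsv,gnt,han}. It would be interesting to find an equally short bound on the fourth moment in that setting.

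\end{document}
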